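# Exponential Lower Bounds and Integrality Gaps for Variable Branching on Every Small Semidefinite Formulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for branch-and-cut and for Lovász–Schrijver derivations usually concern one fixed relaxation. We prove bounds for every small linear or semidefinite formulation, with arbitrary auxiliary variables, in which the instance enters only through the objective.

The main tool is a trade-off between tree-size and formulation size for Boolean constraint satisfaction. Suppose that a formulation of size $N$ achieves an approximation guarantee using trees with $S$ leaves, branching on Boolean variables and adding Lovász–Schrijver cuts of rank $r$. Then one formulation of size $\mathrm{poly}(n)N^{O(1+r+\log S)}$ achieves that guarantee up to an additive $\varepsilon$, on $\Omega(\varepsilon\sqrt n)$ variables, with no branching and no cuts.

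We combine the method with a recent extension complexity bound of Pelleriti and Pokutta. On every polynomial-size semidefinite formulation, such trees need $2^{\Omega(n/\log n)}$ leaves to bring the gap below $2-\varepsilon$ for max-3-XOR, $8/7-\varepsilon$ for max-3-SAT, or $7/6-\varepsilon$ for weighted vertex cover. This holds even with LS$_+$ cuts of rank $o(n/\log n)$. If there are only $O(n)$ Boolean variables, or if each depends on boundedly many bits of the solution, then tree-like LS$_+$ tightenings of any rank need size $2^{\Omega(n)}$ to beat these gaps.

## 1 Introduction

An integer programming attack on a problem has two stages. First one chooses a formulation, often with many auxiliary variables. Then, given an instance, one branches and adds cuts until the relaxation proves the desired bound. The second stage is adapted to the instance and the first is not.

Each stage has its own lower bounds. Pitassi and Segerlind [22] treated the second. They showed that tree-like derivations with the semidefinite cuts of Lovász and Schrijver [19] need exponential size to improve the standard relaxations of max-$k$-SAT, max-$k$-XOR and vertex cover. Extension complexity, which began with Yannakakis [27], treats the first. It rules out all small formulations, provided that they are solved once, without branching.

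Neither kind of bound covers the two stages together. The trade-off of [22] converts tree-size $S$ into rank $O(\sqrt{b\log S})$, where $b$ is the number of Boolean variables. It is vacuous once a formulation has a Boolean variable for each pair of original variables. Conversely, the objectives behind the exponential bound of [11] for the correlation polytope are solved by branching trees with $n+1$ leaves (Subsection 3.5).

We prove lower bounds for the combination. For approximate constraint satisfaction, we show that a short second stage can be absorbed into the first.

### 1.1 Formulations, branching and cuts

A formulation represents each solution by a point of a fixed polyhedron or spectrahedron, and each instance by an affine objective. Some coordinates are zero-one on all solutions, and these are the Boolean variables. They may be arbitrary functions of the solution, and nothing needs to be efficiently computable.

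To prove that the optimum is at most $c$, a procedure branches on Boolean variables and derives matrix cuts from the constraints at each node. It discards a node when the tightened relaxation has value at most $c$. It may also learn a clause from a discarded node and reuse that clause elsewhere. All choices may depend on the instance in any way. The objective is used to discard nodes, and is not a hypothesis of a cut.

### 1.2 Summary of results

Theorem 3.6 is the general trade-off. For objectives that change slowly in Hamming distance, it replaces the trees for all instances by a single relaxation, which represents almost all solutions and loses an additive $\varepsilon$. Theorem 3.7 removes the exceptional solutions for every Boolean constraint satisfaction problem. In particular, polynomial-size branching trees on a polynomial-size formulation approximate no better, up to $\varepsilon$, than one relaxation of quasipolynomial size.

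Theorem 4.3 and Corollary 4.4 give the following bounds for beating the gaps $2-\varepsilon$, $8/7-\varepsilon$ and $7/6-\varepsilon$. They hold for infinitely many $n$, on instances of size $O(n)$, and for every semidefinite formulation of size at most $e^{\gamma n}$, where $\gamma>0$ is a constant. They rely on the preprint [21].

| Procedure | Boolean variables | Size needed |
|---|---|---|
| Branching, with LS$_+$ cuts of rank $o(n/\log n)$ | polynomially many | $2^{\Omega(n/\log n)}$ |
| Tree-like LS$_+$, or DAG-like clause learning | at most $n^{2-\delta}$ | $2^{\Omega(n^{\delta}/\log^2 n)}$, for $0<\delta\le1$ |
| Tree-like LS$_+$, or DAG-like clause learning | $O(n)$ | $2^{\Omega(n)}$ |
| Tree-like LS$_+$ | each depends on $O(1)$ bits | $2^{\Omega(n)}$ |

The first row also holds for solving the traveling salesman problem exactly (Corollary 4.7).

Pitassi and Segerlind asked for tree-size based gaps for max-cut. Theorem 4.6 gives the gap $2-\varepsilon$ against branching trees of size $2^{n^\gamma}$ on every linear formulation of size $2^{n^\gamma}$. It gives the same for tree-like LS when each Boolean variable depends on boundedly many vertices.

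### 1.3 Comparisons with previous work

The tree-size bounds of [9, 10, 22] concern particular systems of inequalities. So do Sheshadri's recent bounds for DAG-like LS$_+$ refutations [26], which allow extension variables confined to one side of a partition of the variables. Several of these results allow stronger inference rules than ours. The strength of our results is that the formulation is arbitrary, which is the goal set in [2].

Our notion of formulation is that of [4, 6]. Lower bounds for approximate constraint satisfaction in this model appear in [6, 16, 17, 18, 21]. None allows branching, and we use two of them as black boxes. The results of [5, 24] do concern arbitrary mixed-integer formulations, but they bound the number of integer variables. We know of no earlier exponential tree-size bound for all polynomial-size formulations.

The ingredients have precedents:

- Following forced branches, and otherwise entering the smaller subtree, is the Prover–Delayer argument of Pudlák and Impagliazzo [23].
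- Discarding negligible sets is used in communication complexity by Impagliazzo and Williams [15], and in [12, 26].
- Lemma 3.2 is the popular-literal argument of [3, 8, 22].
- Lemma 3.5 is the blowing-up lemma [1].
- Lemma 3.8 is a case of the switching lemma of Segerlind, Buss and Impagliazzo [25].

The new step is to use concentration of measure to turn the certificate at a single leaf into an approximate certificate for almost all solutions.

### 1.4 Outline

Section 2 defines the model. Section 3 proves the trade-offs, and Section 4 derives the integrality gaps. Section 5 lists what remains open. Two standard lemmas are proved in the appendices.

## 2 Background

A *literal* is $z_i$ or $1-z_i$ for a Boolean variable $z_i$. A *term* is a set of literals on distinct variables, identified with their product. Its *width* is the number of literals. The number of terms of width at most $w$ in $b$ variables is

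$$K(b,w)=\sum_{i\le w}2^i\binom bi\le(2b+1)^w .$$

Finite sets carry the uniform probability measure.

### 2.1 Formulations and cones

A *problem* is a finite set $X$ of solutions with a family of objectives $f:X\to\mathbb R$, to be maximized. Minimization is handled by changing signs.

**Definition 2.1.** A *semidefinite formulation with $b$ Boolean variables* consists of:

1. a set $P=\{z\in\mathbb R^D: G(z)\succeq0\}$, where $G$ is an affine map into symmetric matrices and $0\le z_1,\dots,z_b\le1$ on $P$;
2. for each $x\in X$, a point $p_x\in P$ whose first $b$ coordinates are zero-one;
3. for each objective $f$, an affine function $L_f$ with $L_f(p_x)=f(x)$ for all $x$.

Its *order* is the order of $G$. Its *size* $N$ is the larger of its order and $D$. It is *linear* if $G$ is diagonal. It certifies $f\le c$ *outright* if $L_f\le c$ on $P$.

We view functions of $z$ as functions on $X$ through $x\mapsto p_x$. For $Y\subseteq X$ and a term $T$, we write $Y\cap T$ for the points of $Y$ that satisfy $T$. A formulation remains a formulation if $X$ is replaced by a subset.

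**Definition 2.2.** A *cone of order $R$* on a set $Y$ is a set of functions of the form $\{y\mapsto\langle A,H(y)\rangle : A\succeq0\}$, where each $H(y)$ is a fixed positive semidefinite matrix of order $R$. The cone is *linear* if every $H(y)$ is diagonal, that is, if it is generated by $R$ nonnegative functions.

A sum of cones is a cone, and the orders add. The order is unchanged by composing with a map, multiplying by a fixed nonnegative function, or extending by zero to a larger set. These operations preserve linearity.

**Fact 2.3.** *If a cone of order $R$ on $X$ contains $c_f-f$ for every objective $f$, then a formulation of order $R$ certifies every $f\le c_f$ outright. It is linear if the cone is.*

Indeed, take $P=\{Z\succeq0\}$, $p_x=H(x)$ and $L_f(Z)=c_f-\langle A_f,Z\rangle$, with $Z$ diagonal in the linear case. The next lemma is the other half of the factorization theorem [13, 27].

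**Lemma 2.4.** *(proof in Appendix A) Let $Q=\{z\in E:G(z)\succeq0\}$ be nonempty, where $E$ is an affine subspace. If an affine function $h$ is nonnegative on $Q$, then $h=\langle A,G\rangle+\lambda$ on $Q$ for some $A\succeq0$ and $\lambda\ge0$.*

### 2.2 Matrix cuts

**Definition 2.5.** In an *LS$_+$ derivation from $Q\subseteq\mathbb R^D$*, the hypotheses are the affine functions that are nonnegative on $Q$. From premises $h_i$ one may infer an affine function $h$ if

$$h=\sum_i\alpha_i\ell_ih_i+\sum_k g_k^2+\sum_{j\le b}\lambda_j(z_j^2-z_j).$$

Here $\alpha_i\ge0$, each $\ell_i$ is a literal or the constant $1$, the $g_k$ are affine, and the $\lambda_j$ are real. An *LS derivation* uses no squares. The *rank* of a derivation is its depth. In a *tree-like* derivation each product $\ell_ih_i$ has its own subderivation, attached by an edge labeled $\ell_i$. The *size* is the number of nodes.

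A derivation can be unfolded into a tree of the same rank. For a node $v$ of a tree, let the *path term* $T_v$ be the product of the labels between $v$ and the root. On $X$ it equals a term or zero. Substituting each inference into the next shows that the conclusion satisfies

$$h=\sum_v T_v\,g_v\quad\text{on }X,\tag{1}$$

where each $g_v$ is a nonnegative multiple of a hypothesis or a sum of squares of affine functions.

By *the linear case* we mean that the formulation is linear and only LS is used.

### 2.3 Certificates

Fix a formulation, an objective $f$ and a bound $c$. A set $Q\subseteq P$ is *pruned in rank $r$* if there are finitely many cuts, each derived from $Q$ in rank at most $r$, such that $L_f\le c$ at all points of $Q$ satisfying them. For a term $T$, let $P[T]$ be the subset of $P$ on which all literals of $T$ equal $1$. The clause forbidding $T$ is the inequality $\nu_T\ge0$, where

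$$\nu_T=\sum_{\ell\in T}(1-\ell)-1 .$$

**Definition 2.6.** We consider three ways to prove $f\le c$.

- A *branch-and-cut tree of rank $r$* is a decision tree on the Boolean variables such that $P[T]$ is pruned in rank $r$ for the term $T$ of every leaf.
- A *learning sequence of rank $r$* is a sequence of terms $T_1,\dots,T_S$, ending with the empty term, such that each set $P[T_i]\cap\{\nu_{T_j}\ge0\text{ for all }j<i\}$ is pruned in rank $r$.
- A *tree-like tightening of size $S$* is a collection of tree-like derivations from $P$, with $S$ nodes in all, whose conclusions imply $L_f\le c$ on $P$.

Learning sequences are DAG-like, since each clause can be reused without limit. Allowing a tightening to use its internal inequalities too, as in [22], at most squares its size.

Other branching rules are covered if they use a list of disjunctions fixed in advance. For a disjunction $g\ge0\ \vee\ g'\ge0$ satisfied by every $p_x$, add a Boolean variable $u$ with $g\ge-Mu$ and $g'\ge-M(1-u)$, for large $M$.

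**Definition 2.7.** Put $\sigma(S)=2\lceil\sqrt{2b\ln 2S}\rceil$. For integers $w,r\ge0$, a *$(w,r)$-certificate* for $f\le c$ is any of the following:

- (a) a branch-and-cut tree of rank $r$ with at most $2^w$ leaves;
- (b) a learning sequence of rank $r$, of any length, whose terms have width at most $w$;
- (c) a learning sequence of rank $r$ and length $S$, where $\sigma(S)\le w$;
- (d) a tree-like tightening of size $S$, where $\sigma(S)\le w$.

## 3 Tree-size versus formulation size

The argument has two steps. First we fix a short list of large sets of solutions, called cells, and show that every certificate becomes simple on some cell. Then we use the fact that almost every solution is close to every cell. Moving a solution into the cell changes its value very little, so the simple certificate applies to it with a small loss.

Fix a formulation of size $N$. Let $\mathcal B$ be the cone on $X$ generated by the functions $\langle A,G\rangle$ with $A\succeq0$ and the squares of affine functions. In the linear case, replace the squares by the nonnegative constants. The order of $\mathcal B$ is at most $N+D+1\le3N$. Define

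$$\mathcal B_w=\Big\{\sum_{T\text{ of width}\le w}T\,g_T\ :\ g_T\in\mathcal B\Big\}.$$

This is a cone of order at most $3N\,K(b,w)$, and it is linear in the linear case.

### 3.1 Cells

**Lemma 3.1.** *Let $K=K(b,w)$. There is a nonempty $X^*\subseteq X$ such that, for every term $T$ of width at most $w$, the set $X^*\cap T$ is empty or has measure at least $1/K$ in $X$.*

*Proof.* Start with $X$. While some such term meets the current set in a nonempty set of measure less than $1/K$, delete that intersection. No term is used twice, so the total measure deleted is less than $1$. ∎

The nonempty sets $X^*\cap T$, for $T$ of width at most $w$, are the *cells*. There are at most $K$ of them, and they do not depend on the objective.

**Lemma 3.2.** *Let $T_1,\dots,T_S$ be terms and let $d=\sigma(S)/2$. There is a term $U$ of width at most $d$ such that $Y=X^*\cap U$ is nonempty and each $T_i$ satisfies one of the following:*

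1. *some literal of $T_i$ is false throughout $Y$;*
2. *all but fewer than $d$ literals of $T_i$ are true throughout $Y$.*

*Proof.* Begin with $U$ empty. Call $T_i$ fat if neither condition holds. A fat term has at least $d$ literals that are nonconstant on $Y$. So some nonconstant literal occurs in at least a $d/2b$ fraction of the fat terms. Add its negation to $U$. The set $Y$ stays nonempty, those terms stop being fat, and no term becomes fat. After $d$ steps at most $Se^{-d^2/2b}\le1/2$ fat terms remain. ∎

**Lemma 3.3.** *If $f\le c$ has a $(w,r)$-certificate, then $c-f$ agrees on some cell with a member of $\mathcal B_{w+r}$.*

*Proof.* We first record what pruning gives. Let $Q$ be obtained from some $P[T]$ by adding clauses $\nu_j\ge0$, and suppose that $Q$ is pruned in rank $r$. Let $B$ be a cell with two properties: $p_x\in Q$ for all $x\in B$, and each $\nu_j$ agrees on $B$ with a member of $\mathcal B_w$.

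Apply Lemma 2.4 with the $\nu_j$ as extra diagonal entries. Every hypothesis of a derivation from $Q$ then agrees on $B$ with a member of $\mathcal B_w$. By (1), every cut of rank at most $r$ agrees on $B$ with a member of $\mathcal B_{w+r}$. In particular the points of $B$ satisfy the cuts. Now apply Lemma 2.4 to $c-L_f$, with the cuts as further diagonal entries. It shows that $c-f$ agrees on $B$ with a member of $\mathcal B_{w+r}$.

In cases (a), (b) and (c) it therefore suffices to find such a pair $Q,B$.

*(a)* Walk down the tree, keeping a term $U$ such that $X^*\cap U$ is nonempty and all its points reach the current node. Initially $U$ is empty. If the queried variable is constant on $X^*\cap U$, follow its value and leave $U$ unchanged. Otherwise move to a child with at most half of the leaves, and add the corresponding literal to $U$. The second kind of step occurs at most $w$ times. At the leaf, $B=X^*\cap U$ is therefore a cell. Take $Q$ to be the relaxation at that leaf.

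*(b)* Let $T_i$ be the first term that meets $X^*$. It exists because the last term is empty. Put $B=X^*\cap T_i$, and let $Q$ be the set pruned at step $i$. For $j<i$, the function $\nu_{T_j}$ is nonnegative on $X^*$ and depends on at most $w$ Boolean variables. On $X^*$ it is thus a nonnegative combination of the indicators of the patterns that occur on those variables, as required.

*(c)* Take $U$, $Y$ and $d$ from Lemma 3.2. Let $T_i$ be the first term that meets $Y$, and let $Q$ be the set pruned at step $i$. The term $T_i$ satisfies condition 2. So $B=Y\cap T_i$ is cut out of $X^*$ by at most $2d\le w$ literals, and is a cell.

For $j<i$ we have $\nu_{T_j}\ge0$ on $Y$. If $T_j$ satisfies condition 1, then on $Y$ the function $\nu_{T_j}$ is a sum of literals. If it satisfies condition 2, then on $Y$ it depends on fewer than $d$ variables, and we argue as in (b).

*(d)* Apply Lemma 3.2 to the nonzero path terms, and put $B=X^*\cap U$. On this cell, each path term vanishes or equals a term of width less than $d$. By (1) and Lemma 2.4, each conclusion agrees on $B$ with a member of $\mathcal B_w$. A last application of Lemma 2.4 gives the same for $c-f$. ∎

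### 3.2 From one cell to almost all solutions

Let $X=\Omega^t$ for a finite set $\Omega$. Write $\delta(x,y)$ for the fraction of coordinates on which $x$ and $y$ differ.

**Definition 3.4.** A problem on $\Omega^t$ is *$(\Lambda,R)$-smooth* if one linear cone of order $R$ on $X\times X$ contains, for every objective $f$, the function

$$(x,y)\mapsto\Lambda\,\delta(x,y)+f(y)-f(x).$$

Thus the objectives are $\Lambda$-Lipschitz, and a small linear program proves it.

**Lemma 3.5.** *If $B\subseteq\Omega^t$ has measure at least $e^{-\theta^2t/2}$, then $\Pr_x[\delta(x,B)>\theta]\le e^{-\theta^2t/2}$.*

*Proof.* Let $a$ be the mean of $\delta(x,B)$. By the bounded differences inequality [20], a deviation of at least $s$ from the mean, in a given direction, has probability at most $e^{-2s^2t}$. The function vanishes on $B$, so $B$ has measure at most $e^{-2a^2t}$. Hence $a\le\theta/2$. Now use the upper tail with $s=\theta/2$. ∎

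**Theorem 3.6.** *Take a formulation of size $N$, with $b$ Boolean variables, of a $(\Lambda,R)$-smooth problem on $\Omega^t$. Let $\varepsilon>0$ and $\theta=\varepsilon/\Lambda$, and suppose that $\ln K(b,w)\le\theta^2t/4$. Then there are a set $Y\subseteq\Omega^t$ of measure at least $1-e^{-\theta^2t/4}$ and a cone $\mathcal C$ on $Y$ of order at most*

$$K(b,w)\,\big(3N\,K(b,w+r)+R+1\big)$$

*such that $c+\varepsilon-f\in\mathcal C$ whenever $f\le c$ has a $(w,r)$-certificate. In the linear case $\mathcal C$ is linear.*

*Proof.* Let $Y$ consist of the points within distance $\theta$ of every cell. By Lemmas 3.1 and 3.5, its complement has measure at most $K(b,w)e^{-\theta^2t/2}\le e^{-\theta^2t/4}$.

For each cell $B$ and each $x\in Y$, fix a point $x^B\in B$ nearest to $x$. Let $\mathcal C_B$ be the sum of three cones on $Y$:

- $\mathcal B_{w+r}$, composed with $x\mapsto x^B$;
- the cone of Definition 3.4, composed with $x\mapsto(x,x^B)$;
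- the cone generated by the nonnegative function $\varepsilon-\Lambda\delta(x,x^B)$.

Put $\mathcal C=\sum_B\mathcal C_B$. It has the stated order.

Given a certificate for $f\le c$, let $B$ be the cell from Lemma 3.3. For $x\in Y$,

$$c+\varepsilon-f(x)=\big[c-f(x^B)\big]+\big[\Lambda\delta(x,x^B)+f(x^B)-f(x)\big]+\big[\varepsilon-\Lambda\delta(x,x^B)\big].$$

The three brackets lie in the three summands of $\mathcal C_B$. ∎

### 3.3 A trade-off for constraint satisfaction

Let $\Pi$ be a finite set of Boolean predicates of arity at most $k$. An instance of max-$\Pi$ is a list of these predicates applied to variables. Its objective is the fraction of the list that is satisfied.

**Theorem 3.7.** *Let $s\le c$ and $0<\varepsilon\le1$. Suppose that max-$\Pi$ on $n$ variables has a formulation of size $N$, with $b$ Boolean variables, in which every instance of optimum at most $s$ has a $(w,r)$-certificate for the bound $c$. Then max-$\Pi$ on $m=\lfloor\varepsilon\sqrt n/4\rfloor$ variables has a formulation of order*

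$$O_k\big(N\,n^{k+1}K(b,w+r)^2\big)$$

*that certifies $c+\varepsilon$ outright for every instance of optimum at most $s$. In the linear case the new formulation is linear.*

For branch-and-cut trees with $S$ leaves, take $w=\lceil\log_2S\rceil$. The order is then $O_k(n^{k+1})\,(3N)^{2(w+r)+1}$.

*Proof.* We may assume $m\ge1$. If $\ln K(b,w)>m$, use the cone of all nonnegative functions on $\{0,1\}^m$, which has order $2^m<K(b,w)$. So assume $\ln K(b,w)\le m$.

Put $t=\lceil4m/\varepsilon^2\rceil$, so that $2mt\le n$. Let $\Omega$ be the set of strings of length $2m$ with exactly $m$ ones. Regard $\Omega^t$ as a subset of $\{0,1\}^n$ by padding with zeros, and restrict the formulation to it.

Let $\pi=(\pi_1,\dots,\pi_t)$ be permutations of $2m$ positions. For $x\in\{0,1\}^m$ with complement $\bar x$, put

$$\iota_\pi(x)=\big(\pi_1(x,\bar x),\dots,\pi_t(x,\bar x)\big)\in\Omega^t .$$

For an instance $f$ on $m$ variables, let $f_j$ be its copy on those positions of block $j$ that receive $x$. Let $f_\pi=\frac1t\sum_jf_j$ be the union of the copies. It is an instance on $n$ variables with the same optimum as $f$, and $f_\pi(\iota_\pi(x))=f(x)$.

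For $u,v\in\Omega^t$,

$$\delta(u,v)+f_\pi(v)-f_\pi(u)=\frac1t\sum_j\mathbf 1[u_j\ne v_j]\,\big(f_j(v_j)+1-f_j(u_j)\big).$$

Both $f_j$ and $1-f_j$ are nonnegative combinations of terms of width at most $k$ in the bits of block $j$. So the family of all $f_\pi$ is $(1,R)$-smooth, with $R=2tK(2m,k)=O_k(n^{k+1})$.

Theorem 3.6 gives a cone $\mathcal C$ on a set $Y$ of measure at least $1-e^{-m}$. Neither depends on $f$ or $\pi$. For random $\pi$, each $\iota_\pi(x)$ is uniform in $\Omega^t$. Since $2^me^{-m}<1$, we can fix $\pi$ with $\iota_\pi(x)\in Y$ for every $x$.

The composition of $\mathcal C$ with $\iota_\pi$ contains $c+\varepsilon-f$ whenever $f$ has optimum at most $s$. To represent the remaining instances, add the cone generated by the terms of width at most $k$ in $x$, which contains every $1-f$. Fact 2.3 finishes the proof. ∎

### 3.4 Local Boolean variables

For tree-like tightenings, Definition 2.7 charges about $\sqrt{b\log S}$. This improves to $O(\log S)$ for an important class of formulations. When $X\subseteq\{0,1\}^n$, call a formulation *$k$-local* if each Boolean variable is a function of at most $k$ bits of $x$. The other variables and all constraints remain arbitrary.

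A *$q$-random restriction* fixes each bit independently with probability $q$, to a uniform value.

**Lemma 3.8.** *(after [25]; proof in Appendix B) For all $k$ and $q>0$ there is a constant $C_k$ with the following property. For every $k$-CNF $F$ and $\lambda\ge1$, a $q$-random restriction of $F$ has decision tree depth more than $C_k\lambda$ with probability at most $e^{-\lambda}$.*

**Theorem 3.9.** *For all $k\ge1$ and $0<\varepsilon\le1$ there is a constant $C$ with the following property. Consider a problem on $\{0,1\}^n$ whose objectives are averages of $[0,1]$-valued functions of at most $k$ bits. Take a $k$-local formulation of size $N$, and let $S\ge2$. Then one cone on $\{0,1\}^n$, of order at most $C\,S\,n^kN\,K(n,C\ln S)$, contains $c+\varepsilon-f$ whenever $f\le c$ has a tree-like tightening of size at most $S$. In the linear case the cone is linear.*

*Proof.* Put $q=\varepsilon/4k$ and $w=\max(k,C_k\ln8S)$. Say that a restriction *fails* on a $k$-CNF if it leaves decision tree depth more than $w$. For a $q$-random restriction this has probability at most $1/8S$. There are at most $2^{K(n,k)}$ $k$-CNFs. By Chernoff's bound and a union bound, there is a list of $O_{k,\varepsilon}(Sn^k)$ restrictions such that:

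- on each $k$-CNF, at most a $1/4S$ fraction of the list fails;
- each bit is fixed by at most a $2q$ fraction of the list.

Write $x^\rho$ for $x$ overwritten by the restriction $\rho$. Let $\mathcal C_\rho$ consist of the functions $\sum_TT(x)g_T(x^\rho)$, where $g_T\in\mathcal B$ and $T$ ranges over terms of width at most $w$ in the bits of $x$. The sum of the $\mathcal C_\rho$ over the list has the stated order.

Fix $f$ and its tightening. By locality each path term is a $k$-CNF in $x$, so at most a quarter of the list fails on some path term. Let $\tau(\rho)$ be the total weight of the summands of $f$ that involve a bit fixed by $\rho$. Its mean over the list is at most $2qk=\varepsilon/2$, so it exceeds $\varepsilon$ on at most half of the list. Choose $\rho$ with $\tau(\rho)\le\varepsilon$ that fails on no path term.

Each $T_v(x^\rho)$ is a sum of terms of width at most $w$ in $x$. By (1) and Lemma 2.4, the function $c-f(x^\rho)$ lies in $\mathcal C_\rho$. Write $f=\sum_e\omega_ef_e$. Then

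$$\varepsilon+f(x^\rho)-f(x)=\varepsilon-\tau(\rho)+\sum_{e\text{ touched by }\rho}\omega_e\big(1+f_e(x^\rho)-f_e(x)\big).$$

This is a sum of nonnegative functions of at most $k$ bits, so it also lies in $\mathcal C_\rho$. Add the two functions. ∎

### 3.5 No trade-off without loss

In the linear case, small trees need not give a small formulation that certifies exactly the same bounds. The example is a relative of the clique inequality in [22, Theorem 3.13]. For $a\subseteq[n]$ let

$$f_a(x)=\sum_{i\in a}x_i-2\sum_{i<j\text{ in }a}x_ix_j=1-\Big(1-\sum_{i\in a}x_i\Big)^2 .$$

Every linear formulation that certifies all the bounds $f_a\le1$ outright has order $2^{\Omega(n)}$ [11].

On the other hand, use Boolean variables $z_i$ and product variables with $z_{ij}\ge0$ and $z_{ij}\ge z_i+z_j-1$. Query the variables of $a$ in order until a one appears. If the first one is $z_i$, then $z_{ij}\ge z_j$ for all later $j$, so the objective is at most $1$. If no one appears, the objective is at most $0$. This tree has at most $n+1$ leaves and uses no cuts.

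## 4 Integrality gaps for every formulation

### 4.1 Max-3-XOR, max-3-SAT and vertex cover

We use Main Theorem 2 of Pelleriti and Pokutta, with their parameter $\Delta$ set to $1/2-\eta$.

**Theorem 4.1.** [21] *For every $0<\eta<1/4$ there is $\kappa>0$ such that the following holds for all large multiples $n$ of three. There is a system $Ax=\beta$ over $\mathbb F_2$ with $n$ variables and $m=O_\eta(n)$ equations. Each equation has three variables, and each variable occurs in $3m/n$ equations. For $z\in\mathbb F_2^n$, let $f_z(x)$ be the fraction of the equations $Ax=\beta+Az$ that $x$ satisfies. Then:*

1. *every $f_z$ has optimum at most $1/2+\eta$;*
2. *every semidefinite formulation that certifies all the bounds $f_z\le1-\eta$ outright has order at least $e^{\kappa n}$.*

Note that $f_z(x)=f_0(x+z)$. Let $d_e(x,y)$ count the variables of equation $e$ on which $x$ and $y$ differ. Let $s_e$ indicate that equation $e$ of the instance $z$ is satisfied. By regularity,

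$$3\delta(x,y)+f_z(y)-f_z(x)=\frac1m\sum_e\big(d_e(x,y)+s_e(y)-s_e(x)\big).\tag{2}$$

Each summand is a nonnegative function of six bits. So the problem is $(3,64m)$-smooth.

**Lemma 4.2.** *For each $\eta$ there is $\kappa'>0$ such that the following holds for large $n$. Let $Y,Z\subseteq\mathbb F_2^n$ have measures at least $1/2$ and $e^{-\kappa'n}$. A cone on $Y$ that contains $1-2\eta-f_z$ for all $z\in Z$ has order at least $e^{\kappa'n}$.*

*Proof.* Put $\theta=\eta/3$ and $\kappa'=\min(\theta^2/2,\kappa/2)$. Let $R$ be the order of the cone.

Let $Z'$ be the set of points within distance $\theta$ of $Z$. By Lemma 3.5 it has measure at least $1-e^{-\theta^2n/2}$. For $z\in Z'$ and a nearest $z'\in Z$,

$$1-\eta-f_z=\big[1-2\eta-f_{z'}\big]+\big[3\delta(z,z')+f_{z'}-f_z\big]+\big[\eta-3\delta(z,z')\big].$$

Apply (2) to $f_0$ at the points $x+z$ and $x+z'$. It shows that the second bracket is a nonnegative combination of the $8m$ indicators of assignments to the variables of an equation. So is the third bracket, being a nonnegative constant. Hence a cone of order $R+8m$ on $Y$ contains $1-\eta-f_z$ for all $z\in Z'$.

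Any set of measure at least $1/2$ has $n+1$ translates that cover $\mathbb F_2^n$, as a random choice shows. So there are shifts $u_0,\dots,u_n$ and a partition of $\mathbb F_2^n$ into sets $X_i$ with $X_i+u_i\subseteq Y$. Let $Z''$ be the set of $z$ with $z+u_i\in Z'$ for all $i$. On $X_i$ use the identity $f_z(x)=f_{z+u_i}(x+u_i)$. This gives a cone on all of $\mathbb F_2^n$, of order $(n+1)(R+8m)$, that contains $1-\eta-f_z$ for $z\in Z''$.

For large $n$ the set $Z''$ has measure at least $1/2$, so $n+1$ of its translates cover $\mathbb F_2^n$. The sum of the corresponding translates of the cone contains every $1-\eta-f_z$. By Fact 2.3 and Theorem 4.1, $(n+1)^2(R+8m)\ge e^{\kappa n}$. ∎

Each $z$ also defines instances of the other two problems.

*Max-3-SAT.* Replace each equation by its four clauses. The objective becomes $3/4+f_z/4$.

*Vertex cover.* Take a fixed graph with one vertex for each equation and each of the eight assignments to its variables. Join two vertices if their assignments conflict. Give a vertex weight $1$ if it satisfies its equation in the instance $z$, and weight $0$ otherwise. An independent set is a consistent partial assignment, so every cover has weight at least $4m-(1/2+\eta)m$. The vertices that disagree with an assignment $x$ form a cover of weight $4m-mf_z(x)$, and this cover does not depend on $z$.

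In both cases, after an affine change of the objective, a formulation of the new problem is a formulation of the family $\{f_z\}$ with the same certificates.

**Theorem 4.3.** *For every $\varepsilon>0$ there are $\eta,\gamma>0$ such that the following holds for all large multiples $n$ of three. Take any semidefinite formulation of one of these three families, of size at most $e^{\gamma n}$ and with $b$ Boolean variables. Put*

$$w=\left\lfloor\frac{\gamma n}{\ln(2+b/n)}\right\rfloor .$$

*For all but an $e^{-\gamma n}$ fraction of the instances, every bound with a $(w,w)$-certificate differs from the optimum by a factor of at least $2-\varepsilon$ for max-3-XOR, $8/7-\varepsilon$ for max-3-SAT, and $7/6-\varepsilon$ for vertex cover.*

*Proof.* Let $Z$ be the set of $z$ for which $f_z\le1-3\eta$ has a $(w,w)$-certificate. For $z\notin Z$, the three factors are at least

$$\frac{1-3\eta}{1/2+\eta},\qquad\frac{1-3\eta/4}{7/8+\eta/4},\qquad\frac{7/2-\eta}{3+3\eta}.$$

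Choose $\eta$ so that these exceed the stated values. It remains to bound the measure of $Z$.

Put $\lambda=\ln(2+b/n)\ge\ln2$, $M=2ne^\lambda\ge2b$ and $u=2\gamma n/\lambda$. Then $K(b,2w)\le\sum_{i\le u}\binom Mi\le(eM/u)^u$. Using $1+\ln\lambda\le\lambda$,

$$\ln K(b,2w)\le\frac{2\gamma n}{\lambda}\Big(1+\lambda+\ln\lambda+\ln\frac1\gamma\Big)\le2\gamma\Big(2+\log_2\frac1\gamma\Big)n .$$

The coefficient of $n$ tends to zero with $\gamma$.

For small $\gamma\le\kappa'$ we may therefore apply Theorem 3.6 with $t=n$, $\Lambda=3$ and loss $\eta$. It gives a cone of order less than $e^{\kappa'n}$, on a set of measure at least $1/2$, that contains $1-2\eta-f_z$ for all $z\in Z$. By Lemma 4.2, $Z$ has measure less than $e^{-\kappa'n}\le e^{-\gamma n}$. ∎

If $b$ is polynomial in $n$ then $w=\Omega(n/\log n)$, and if $b=O(n)$ then $w=\Omega(n)$. Definition 2.7 now gives the first three rows of the table in Subsection 1.2. It also shows that no number of learned clauses of width $o(n/\log n)$ beats these gaps on a polynomial-size formulation. The last row is the following.

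**Corollary 4.4.** *For all $k$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large multiples $n$ of three. On every $k$-local semidefinite formulation of size at most $e^{\gamma n}$, the gaps of Theorem 4.3 survive all tree-like LS$_+$ tightenings of size at most $e^{\gamma n}$, for all but an $e^{-\gamma n}$ fraction of the instances.*

*Proof.* Whether a vertex lies in the cover defined by $x$ depends on three bits of $x$. So in all three cases we obtain a $3k$-local formulation of $\{f_z\}$. Apply Theorem 3.9 with loss $\eta$. Since $K(n,C\gamma n)\le(2e/C\gamma)^{C\gamma n}$, the cone has order less than $e^{\kappa'n}$ for small $\gamma$. Now apply Lemma 4.2. ∎

### 4.2 Max-cut

Kothari, Meka and Raghavendra proved the next theorem from the Sherali–Adams gaps of [7].

**Theorem 4.5.** [17] *For every small $\eta>0$ there is $\gamma_0>0$ such that the following holds for large $n$. A linear formulation of max-cut on $n$ vertices that certifies $1-\eta$ outright, for every graph with maximum cut fraction at most $1/2+\eta$, has order at least $2^{n^{\gamma_0}}$.*

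**Theorem 4.6.** *For all $k$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for large $n$. Take any linear formulation of max-cut on $n$ vertices, of size at most $2^{n^\gamma}$.*

1. *On some graph, the gap $2-\varepsilon$ survives all branch-and-cut trees with at most $2^{n^\gamma}$ leaves and LS cuts of rank at most $n^\gamma$.*
2. *If the formulation is $k$-local, then on some graph the gap $2-\varepsilon$ survives all tree-like LS tightenings of size at most $2^{n^\gamma}$.*

*Proof.* Choose $\eta$ with $(1-2\eta)/(1/2+\eta)\ge2-\varepsilon$, and let $\gamma<\gamma_0/4$. If either part fails, then the corresponding procedure proves the bound $1-2\eta$ for every graph of optimum at most $1/2+\eta$.

In part 1, Theorem 3.7 gives a linear formulation of order $2^{O(n^{2\gamma})}$, on $\Omega(\sqrt n)$ vertices, that certifies $1-\eta$ outright for such graphs. In part 2, Theorem 3.9 and Fact 2.3 give one of order $2^{O(n^\gamma\log n)}$ on $n$ vertices. The other graphs are represented as in the proof of Theorem 3.7. Both formulations contradict Theorem 4.5. ∎

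These bounds cannot be raised to $2^{\Omega(n)}$ for all formulations of that size, because linear programs of subexponential size already beat the factor two [14].

### 4.3 The traveling salesman problem

**Corollary 4.7.** *Take any sequence of polynomial-size semidefinite formulations of the traveling salesman problem on $n$ cities. For infinitely many $n$, proving the optimal value of some instance requires branch-and-cut trees with $2^{\Omega(n/\log n)}$ leaves, even with LS$_+$ cuts of rank $o(n/\log n)$.*

*Proof.* Take $A$ from Theorem 4.1, with $n_0$ variables. Express $y=Ax$ by a 3-CNF of size $O(n_0)$, using auxiliary variables. The standard reduction to Hamiltonicity, in the form used in [11], gives a graph $H$ on $n=\Theta(n_0)$ vertices with a marked edge for each variable. The patterns of marked edges on its Hamiltonian cycles are exactly the satisfying assignments. Fix one such cycle for each $x$.

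For the instance $z$, give the edge marked by $y_i$ length $0$ if $(\beta+Az)_i=1$, and length $2$ otherwise. Give the other edges of $H$ length $1$, and the non-edges length $3n$. Optimal tours lie in $H$. The length of a tour in $H$ that encodes $x$ is $m(1-f_z(x))$ plus a constant depending only on $z$.

A formulation of the traveling salesman problem therefore gives a formulation of $\{f_z\}$. A proof of the optimal tour length becomes a proof of the optimum of $f_z$. Apply Theorem 4.3. ∎

## 5 Discussion

For variable branching, our bounds allow any polynomial number of Boolean variables, with arbitrary meanings. For general tree-like LS$_+$ tightenings we fall short of this: the Boolean variables must be local, or subquadratic in number. A tightening can add together the conclusions of many deep subtrees, and the proof of Lemma 3.3 must simplify all of them on one cell. Is there a superpolynomial bound for tree-like LS$_+$ on every polynomial-size formulation? The same question is open here for DAG-like clause learning of unbounded width.

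Our arguments also do not cover:

- branching on dense disjunctions chosen after seeing the instance;
- cuts that multiply the inequality $L_f\ge c$ by literals;
- DAG-like LS$_+$ derivations of unbounded rank;
- formulations whose constraints depend arbitrarily on the instance.

Some restriction of the last kind is necessary, since otherwise the desired bound could simply be included as a constraint.

Finally, we do not know whether $2^{\Omega(n/\log n)}$ can be improved to $2^{\Omega(n)}$. The logarithm is the cost of naming a branching variable. Removing it would require showing that the freedom to choose among polynomially many variables is worth only a constant number of bits per branch.

## A Proof of Lemma 2.4

Replace $E$ by the affine hull of $Q$, and let $z_0$ lie in the relative interior of $Q$. For each $z\in Q$, the point $z_0$ is a proper convex combination of $z$ and another point of $Q$. Hence $\ker G(z_0)\subseteq\ker G(z)$. Since $G$ is affine, this inclusion holds for all $z\in E$.

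Restrict $G$ to the orthogonal complement of $\ker G(z_0)$. If that complement is zero, then $Q=E$ and $h$ is a nonnegative constant on $Q$. Otherwise the restricted matrix is positive definite at $z_0$. The semidefinite program that minimizes $h$ over $Q$ is then strictly feasible, and its infimum $\lambda$ is finite and nonnegative. By strong duality the dual optimum is attained. So $h-\lambda=\langle A,G\rangle$ on $E$ for some $A\succeq0$. Extend $A$ by zero on the kernel. ∎

## B Proof of Lemma 3.8

We use induction on $k$. A $0$-CNF is constant, so take $C_0=0$. Let $k\ge1$. We may assume that $F$ has no empty or tautological clause. Put $a=(q/2)^k$, and choose a maximal set of clauses on pairwise disjoint sets of variables.

Suppose there are at least $\lambda/a$ such clauses. The restriction falsifies each of them with probability at least $a$, independently. So $F$ becomes constant except with probability at most $e^{-\lambda}$.

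Otherwise these clauses contain $h\le k\lambda/a$ variables, and every clause contains one of those variables. Each of the $2^h$ assignments to them leaves a $(k-1)$-CNF. Apply the induction hypothesis to each of these formulas, with parameter $\lambda+h$. Except with probability $2^he^{-\lambda-h}\le e^{-\lambda}$, all of them have depth at most $C_{k-1}(\lambda+h)$ after the restriction.

In that event, first query those of the $h$ variables that remain free. This gives a decision tree of depth at most $h+C_{k-1}(\lambda+h)\le C_k\lambda$, where $C_k=k/a+C_{k-1}(1+k/a)$. ∎
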